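# How accurate can multilevel residual-based error estimates be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multilevel residual-based estimates bound the algebraic error from both sides, up to constants that depend neither on the number of levels nor on the size of the coarsest-level problem. We ask how close to one the product of these constants can be. We consider the Dirichlet problem for the Poisson equation, discretized by piecewise linear elements on uniform refinements of a quasi-uniform mesh. An estimate may use the coarsest-level residual arbitrarily, and on each finer level it may use products of residual entries at most $R$ mesh widths apart. We prove a direct and an inverse theorem for the best product $1+\varepsilon(R)$ attainable for every number of levels. The exact order of $\varepsilon(R)$ is $R^{-1}$ on convex polytopes, $R^{-\pi/\omega}$ on a fixed polygon with largest angle $\omega>\pi$, and $(\log R)^{-1/2}$ in the worst case over polygons. In three dimensions, $\varepsilon(R)$ tends to zero on each fixed hierarchy, yet for every $R$ there is a cube with cubic cavities on which $\varepsilon(R)>1/2$.

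## 1 Introduction

A mesh hierarchy built for a multigrid solver also provides information about the error of a computed approximation. If $e$ is the algebraic error and $\mathbf r_j$ is the residual restricted to level $j$, then

$$
\|\nabla e\|^2\simeq \mathbf r_0^*\mathbf A_0^{-1}\mathbf r_0+\sum_{j=1}^J\mathbf r_j^*\mathbf D_j^{-1}\mathbf r_j ,\tag{1}
$$

where $\mathbf A_j$ is the stiffness matrix and $\mathbf D_j$ its diagonal. Estimates of this kind were developed in [2, 9, 16], and they rest on the same theory as additive multilevel preconditioners [4, 13]. Vacek, Papež and Strakoš [17] showed that the constants in (1) depend only on the dimension and the shape regularity. They also showed that this remains true when the coarsest-level term is approximated by suitably stopped conjugate gradients. This matters on complicated domains, where the coarsest-level problem is large.

The constants themselves are unknown, and in [17] they are calibrated experimentally. One might hope to remove them by replacing $\mathbf D_j^{-1}$ with better sparse matrices. In one dimension this works exactly, because the hierarchical basis is orthogonal in energy. In this text we ask what can be achieved in two and three dimensions, and whether high accuracy is compatible with robustness in the size of the coarsest-level problem.

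We are not aware of earlier work on this question. The multilevel bounds of [12, 14] have the constant one on one side and a generic constant on the other. The closest negative result is due to Li [11], who uses two locally indistinguishable problems to prove that single-level estimators of finite range cannot be robust in a coefficient contrast. Our lower bounds also use indistinguishable data. Here, however, the operator is the Laplacian, all levels and a global coarse solve are available, and the estimate may be tailored to the domain.

Let $1+\varepsilon(R)$ be the best product of the reliability and efficiency constants for estimates of range $R$, as defined in Section 2. Our main result, Theorem 1, compares $\varepsilon$ in both directions with an approximation property of the finite element spaces. It shows that a condition of the "regularity and approximation" type [3], which is not needed for (1), is necessary and sufficient for $\varepsilon(R)=O(R^{-s})$, $0<s<1$. For quasi-uniform hierarchies we obtain the following.

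| Domain | $\varepsilon(R)$ |
|---|---|
| convex polygon or polyhedron | $\simeq R^{-1}$ |
| fixed polygon with largest angle $\omega>\pi$ | $\simeq R^{-\pi/\omega}$ |
| worst case over polygons, holes allowed | $\simeq(\log 2R)^{-1/2}$ |
| worst case over polyhedra, cavities allowed | $>1/2$ for every $R$ |

The lower bounds concern estimates formed from the restricted residuals. They do not apply to procedures that update the residual between levels, such as V-cycles.

Section 2 fixes the setting. Section 3 constructs accurate estimates, and Section 4 proves the lower bounds and Theorem 1. Section 5 gives a variant that needs only the stiffness and mass matrices. The results in the table are proved in Section 6, and Section 7 concludes. Two technical parts are deferred to the appendices.

## 2 Model problem, setting, and notation

Let $\Omega\subset\mathbb R^d$, $d=2,3$, be a bounded Lipschitz polytope of diameter $h_\Omega$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, and $\|\cdot\|_S$ for the norm of $L^2(S\cap\Omega)$. The space $V=H_0^1(\Omega)$ carries the inner product $a(u,v)=(\nabla u,\nabla v)$ and the norm $\|\cdot\|_a$. The Dirichlet Laplacian $L=-\Delta$ has the domain $\mathcal D=\{u\in V:\Delta u\in L^2(\Omega)\}$.

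### 2.1 Multilevel framework

Let $\mathcal T_0$ be a conforming simplicial mesh of $\Omega$ with uniform dyadic refinements $\mathcal T_1,\mathcal T_2,\dots$. Throughout the text we assume that, for numbers $h_j=2^{-j}h_0$ and $\gamma\ge1$,

$$
h_j/\gamma\le\rho_K\le h_K\le\gamma h_j\qquad\forall K\in\mathcal T_j,\ j\ge0. \tag{2}
$$

Here $h_K$ and $\rho_K$ are the diameters of $K$ and of its inscribed ball. Unless stated otherwise, the constants $c$, $C$ and those hidden in $\lesssim$, $\simeq$ depend only on $d$ and $\gamma$.

Let $V_j\subset V$ be the piecewise linear space on $\mathcal T_j$, with hat functions $\phi_z^{(j)}$, stiffness matrix $\mathbf A_j$, and mass matrix $\mathbf M_j$. Let $P_j$ be the $a$-orthogonal projection onto $V_j$, and put $E_j(u)=\|u-P_ju\|_a$.

We use the quasi-interpolation operators $I_j:V\to V_j$ of [17, Appendix B]. They are projections, and $(I_jw)(z)$ is a weighted mean of $w$ over one element containing the free node $z$. Away from the boundary they reproduce affine functions. If $\omega_K$ is the patch of elements touching $K\in\mathcal T_j$, then

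$$
\|\nabla(w-I_jw)\|_K+h_j^{-1}\|w-I_jw\|_K+h_j^{-1/2}\|w-I_jw\|_{L^2(\partial K)}\lesssim\|\nabla(w-v)\|_{\omega_K}\tag{3}
$$

for all $w\in V$ and $v\in V_j$. From [17, Appendix C] we also take

$$
\Big\|\sum_{k=1}^Jw_k\Big\|_a^2\lesssim\sum_{k=1}^Jh_k^{-2}\|w_k\|^2,\qquad w_k\in V_k. \tag{4}
$$

### 2.2 Estimates of finite range

Let $J\ge1$, and let $e\in V_J$ be the difference between the Galerkin solution of the Poisson problem and its computed approximation. The residual vectors are

$$
[\mathbf r_j]_z=a(e,\phi^{(j)}_z),\qquad j=0,\dots,J,
$$

and they satisfy (1); see [17, Section 5].

An *estimate of range* $R\ge0$ is any map $\eta:V_J\to[0,\infty)$ whose value is determined by $\mathbf r_0$ and by the products

$$
[\mathbf r_j]_y[\mathbf r_j]_z,\qquad |y-z|\le Rh_j,\quad j=1,\dots,J .
$$

The map may be nonlinear and may depend on the hierarchy in any way. The estimate (1) has range zero, and so does its adaptive version in [17]. Sums of square roots of local terms, as in [2] with mass lumping, and solves on patches of diameter $Rh_j$ are covered as well.

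Let $\kappa(\eta)\in[1,\infty]$ be the infimum of $C_{\rm rel}C_{\rm eff}$ over constants satisfying

$$
\|e\|_a\le C_{\rm rel}\,\eta(e),\qquad \eta(e)\le C_{\rm eff}\|e\|_a\qquad\forall e\in V_J.
$$

It is the ratio of the largest to the smallest efficiency index, so calibration does not change it. We study

$$
\varepsilon(R)=\sup_{J}\ \inf_{\eta\text{ of range }R}\kappa(\eta)-1,
$$

where $J$ runs over the levels with $V_J\ne\{0\}$. The function $\varepsilon$ is nonincreasing, and $\varepsilon(R)\lesssim1$ by (1).

### 2.3 A modulus of approximation

For $R\ge1$, let $\delta(R)$ be the smallest number such that

$$
E_j(u)+h_j\|\Delta u\|\le\delta(R)\big(\|u\|_a+Rh_j\|\Delta u\|\big)\qquad\forall u\in\mathcal D,\ j\ge0. \tag{5}
$$

It measures how well $V_j$ approximates functions of wavelength at least $Rh_j$. Clearly $\delta(R)\le1$, and $R\,\delta(R)$ is nondecreasing. Eigenfunctions with large eigenvalues show that $\delta(R)\ge1/R$.

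Lemma 2 in Appendix A provides $q\in[1/2,1)$, depending only on $d$ and $\gamma$, such that

$$
E_k(u)\lesssim q^{k-j}\,\delta(R)\,\|(I+R^2h_j^2L)^{1/2}u\|_a,\qquad u\in\mathcal D,\ k\ge j. \tag{6}
$$

Let $\widetilde{\mathbf M}_J$ be the lumped mass matrix, and let $L_J:V_J\to V_J$ be the operator with the matrix $\widetilde{\mathbf M}_J^{-1}\mathbf A_J$. It is $a$-self-adjoint and positive. By Lemma 3, (6) also holds for $u\in V_J$ and $j\le k\le J$, with $L_J$ in place of $L$.

## 3 Residual-based estimates from polynomial filters

We split $\mathbf A_J^{-1}$ into positive semidefinite pieces of increasing range, using polynomials as in the finite range decompositions of Bauerschmidt [1]. Each piece is then moved to a mesh on which it is still smooth, as in multilevel summation [5].

Let $\Lambda\lesssim h_J^{-2}$ be the largest eigenvalue of $L_J$. For $\lambda=\Lambda\sin^2\vartheta$, consider the Fejér kernel

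$$
F_n(\lambda)=\Big(\frac{\sin n\vartheta}{n\sin\vartheta}\Big)^2 .
$$

It is a polynomial of degree $n-1$ in $\lambda$ with $F_n(0)=1$. On $[0,\Lambda]$,

$$
0\le F_{2n}=F_n\cos^2n\vartheta\le F_n\le\min\{1,\Lambda/(n^2\lambda)\}.
$$

Fix an integer $m\ge1$, put $n_j=m2^{J-j}$, and define

$$
b_0=F_{n_0},\qquad b_j=F_{n_j}-F_{n_{j-1}}\quad(0<j<J),\qquad b_J=1-F_{n_{J-1}}.
$$

These polynomials are nonnegative on $[0,\Lambda]$ and sum to one. Since $mh_j=n_jh_J$,

$$
b_j(\lambda)(1+m^2h_j^2\lambda)\lesssim1,\qquad j<J. \tag{7}
$$

Let $B_j=b_j(L_J)^{1/2}$, and let $I_j^*$ be the $a$-adjoint of $I_j$ regarded as an operator on $V_J$. Set

$$
\eta_m(e)^2=\sum_{j=0}^J\|B_jI_j^*e\|_a^2=\sum_{j=0}^J\mathbf r_j^*\mathbf X_j\mathbf r_j,\qquad
\mathbf X_j=\mathbf I_j\,b_j(\widetilde{\mathbf M}_J^{-1}\mathbf A_J)\mathbf A_J^{-1}\mathbf I_j^*,
$$

where $\mathbf I_j$ is the matrix of $I_j:V_J\to V_j$.

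For $j\ge1$ we have $b_j(\lambda)=\lambda p_j(\lambda)$ with $\deg p_j<2n_j$. The matrix between $\mathbf I_j$ and $\mathbf I_j^*$ is then $p_j(\widetilde{\mathbf M}_J^{-1}\mathbf A_J)\widetilde{\mathbf M}_J^{-1}$, which couples only nodes at distance at most $2m\gamma h_j$. Each of the two outer factors adds at most $2\gamma h_j$. Hence $\eta_m$ has range $6\gamma m$.

It remains to compare $\eta_m(e)$ with $\|e\|_a$. We have $\sum_j\|B_je\|_a^2=\|e\|_a^2$, and $I_J$ is the identity on $V_J$. The triangle inequality gives

$$
\big|\eta_m(e)-\|e\|_a\big|^2\le\sum_{j<J}\|B_j(I-I_j)^*e\|_a^2. \tag{8}
$$

We bound the adjoint of the map $e\mapsto(B_j(I-I_j)^*e)_{j<J}$. Take $v_j\in V_J$ and put $u_j=B_jv_j$. The discrete form of (6), together with (7), yields

$$
E_k(u_j)\lesssim q^{k-j}\delta(m)\|v_j\|_a,\qquad j\le k\le J.
$$

Next,

$$
\sum_{j<J}(I-I_j)u_j=\sum_{k=1}^Jw_k,\qquad w_k=\sum_{j<k}(I_k-I_{k-1})u_j\in V_k,
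$$

and (3) gives

$$
h_k^{-1}\|w_k\|\lesssim\sum_{j<k}E_{k-1}(u_j)\lesssim\delta(m)\sum_{j<k}q^{k-j}\|v_j\|_a .
$$

By (4) and Young's convolution inequality,

$$
\Big\|\sum_{j<J}(I-I_j)B_jv_j\Big\|_a^2\lesssim\delta(m)^2\sum_{j<J}\|v_j\|_a^2 .
$$

An operator and its adjoint have the same norm, so (8) leads to the following.

**Estimate on algebraic error 1.** *For all $J,m\ge1$, the estimate $\eta_m$ has range $6\gamma m$, and*

$$
\big|\eta_m(e)-\|e\|_a\big|\le C\,\delta(m)\,\|e\|_a\qquad\forall e\in V_J. \tag{9}
$$

## 4 Efficiency of the estimates

An estimate of finite range cannot see the relative sign of two distant residuals if one of them vanishes on the coarse levels. The norm of the error does depend on that sign, through the pollution effect known from local error analysis [19].

**Lemma 1.** *Let $S\subset\overline\Omega$ be closed and $j\ge0$. Let $0\neq u\in V$ be harmonic in $\{x\in\Omega:\operatorname{dist}(x,S)<(R+2\gamma)h_j\}$, and put*

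$$
\beta=\min_{v\in V_j}\|\nabla(u-v)\|_S\,/\,\|u\|_a .
$$

*Then $1+\beta\le(1+\varepsilon(R))^2(1-\beta)$. In particular, $\beta\le\varepsilon(R)$.*

*Proof.* Assume $\|u\|_a=1$ and $\beta>0$. Let $v$ be a minimizer, and define $w\in V$ by

$$
a(w,\varphi)=\int_S\nabla(u-v)\cdot\nabla\varphi\qquad\forall\varphi\in V.
$$

Then $P_jw=0$, $\|w\|_a\le\beta$, and $a(w,u)=\beta^2$. After rescaling $w$ to unit norm, we have $a(w,u)\ge\beta$.

Consider $e_\pm=P_J(u\pm w)$ for $J>j$. Their residual vectors coincide on the levels $0,\dots,j$. On a level $k>j$,

- $a(w,\phi_y^{(k)})\neq0$ implies $\operatorname{dist}(y,S)\le\gamma h_k$;
- $a(u,\phi_z^{(k)})\ne0$ implies $\operatorname{dist}(z,S)\ge(R+2\gamma)h_j-\gamma h_k$.

Such nodes satisfy $|y-z|>Rh_k$. Hence the mixed terms vanish in all admissible products, and $\eta(e_+)=\eta(e_-)$ for every $\eta$ of range $R$. It follows that $\|e_+\|_a\le(1+\varepsilon(R))\|e_-\|_a$.

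As $J\to\infty$, $\|e_\pm\|_a^2\to2\pm2a(w,u)$, which proves the first claim. Multiplying it by $1+\beta$ gives the second. ∎

The main result has the form of the Jackson and Stechkin theorems of approximation theory.

**Theorem 1.** *For every hierarchy satisfying (2) and every $R\ge1$,*

$$
\frac1R\ \lesssim\ \varepsilon(R)\ \lesssim\ \delta(R)\ \lesssim\ \frac1R\int_0^R\varepsilon(\rho)\,d\rho .
$$

*Proof. First inequality.* Put $t=(R+2\gamma)h_j$, with $j$ so large that $\Omega$ contains a ball of radius $3t$, say $B(0,3t)$. Let $u=\chi\,x_1x_2$, where the cutoff $\chi$ equals one on $B(0,2t)$, is supported in $B(0,3t)$, and has $|\nabla\chi|\lesssim1/t$. Then $\|u\|_a^2\lesssim t^{d+2}$.

Take $S=\overline{B(0,t)}$. The elements contained in $S$ cover $B(0,t/2)$. On each of them, $\|\nabla u-\mathbf c\|_K^2\gtrsim h_j^2|K|$ for every constant vector $\mathbf c$. Lemma 1 gives $\varepsilon(R)\gtrsim h_j/t\gtrsim1/R$.

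*Second inequality.* Let $m=\lfloor R/(6\gamma)\rfloor$. If $m\ge1$, then $\delta(m)\le(R/m)\delta(R)\lesssim\delta(R)$. If in addition $C\delta(m)\le1/2$ in (9), then $\kappa(\eta_m)-1\le4C\delta(m)$. In the remaining cases $\delta(R)\gtrsim1$, and (1) suffices.

*Third inequality.* Fix $j$ and $u\in\mathcal D$, and write $f=-\Delta u$ and $N=I-I_j$. Let $\mathcal Q_i$, $i\ge0$, be nested partitions of $\mathbb R^d$ into cubes of side $8\gamma2^ih_j$. For $Q\in\mathcal Q_i$, let $3Q$ be the concentric open cube of triple side.

Suppose that $w\in V$ is harmonic in $\Omega\cap3Q$ for all $Q$ in a family $\mathcal F\subset\mathcal Q_i$. Let $S$ be the union of the patches $\omega_K$ of all $K\in\mathcal T_j$ that meet a cube of $\mathcal F$. The set $S$ lies within $2\gamma h_j$ of these cubes, so Lemma 1 applies with the range $2^i$. Together with (3), it gives

$$
\sum_{Q\in\mathcal F}\|\nabla Nw\|_Q^2\lesssim\varepsilon(2^i)^2\|w\|_a^2 . \tag{10}
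$$

Let $u_Q$ be the $a$-orthogonal projection of $u$ onto $H_0^1(\Omega\cap3Q)$. By Friedrichs' inequality, $\|u_Q\|_a\lesssim2^ih_j\|f\|_{3Q}$ for $Q\in\mathcal Q_i$. Choose $n$ with $2^n\le R<2^{n+1}$. At a point of $Q_0\subset Q_1\subset\dots\subset Q_n$, $Q_i\in\mathcal Q_i$, write

$$
\nabla Nu=\nabla Nu_{Q_0}+\sum_{i<n}\nabla N(u_{Q_{i+1}}-u_{Q_i})+\nabla N(u-u_{Q_n}).
$$

We regard each term as a function on $\Omega$, defined cube by cube, and bound its $L^2$-norm.

By (3), the first term contributes at most $Ch_j\|f\|$. The function $u_{Q_{i+1}}-u_{Q_i}$ is harmonic in $\Omega\cap3Q_i$. Applying (10) to single cubes and summing the squares, we see that the $i$th term of the sum contributes at most $C\varepsilon(2^i)2^ih_j\|f\|$.

For the last term, split $\mathcal Q_n$ into $3^d$ families $\mathcal F$ such that the cubes $3Q$ are disjoint within each family. The function $w=u-\sum_{Q\in\mathcal F}u_Q$ is an orthogonal projection of $u$, so $\|w\|_a\le\|u\|_a$. On each $\Omega\cap3Q$, $Q\in\mathcal F$, it equals $u-u_Q$ and is harmonic. By (10) and the locality of $I_j$, the last term contributes at most $C\varepsilon(2^n)\|u\|_a$. Altogether,

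$$
E_j(u)+h_j\|f\|\lesssim\Big(1+\sum_{i<n}2^i\varepsilon(2^i)\Big)h_j\|f\|+\varepsilon(2^n)\|u\|_a .
$$

Finally, $1\lesssim\varepsilon(1)$ by the first inequality, and $\sum_{i\le n}2^i\varepsilon(2^i)\le2\int_0^R\varepsilon$ by monotonicity. ∎

**Corollary 1.** *Let $0<s<1$. Then $\varepsilon(R)=O(R^{-s})$ if and only if there is a constant $C_s$ such that*

$$
E_j(u)\le C_s\,\|u\|_a^{1-s}\,(h_j\|\Delta u\|)^s\qquad\forall u\in\mathcal D,\ j\ge0. \tag{11}
$$

*Proof.* By Theorem 1, $\varepsilon(R)=O(R^{-s})$ is equivalent to $\delta(R)=O(R^{-s})$. The latter follows from (11), because $x^{1-s}y^s\le R^{-s}(x+Ry)$. Conversely, use (5) with $R=\|u\|_a/(h_j\|\Delta u\|)$ if this number is at least one. Otherwise (11) follows from $E_j(u)\le\|u\|_a$. ∎

Condition (11) is the continuous counterpart of the regularity and approximation assumption of Bramble and Pasciak [3].

## 5 Computability of the error estimates

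Once the matrices $\mathbf X_j$ are known, the fine-level terms of $\eta_m$ cost $O(m^d\,\#\mathcal T_J)$ operations. Forming them, however, requires computations on the finest mesh, and $\mathbf X_0$ differs from $\mathbf A_0^{-1}$. We now remove both drawbacks at the price of a logarithmic factor in the range.

### 5.1 The terms associated with fine levels

Let $Z_j=P_j-P_{j-1}$. We start from the identity

$$
\|e\|_a^2=\mathbf r_0^*\mathbf A_0^{-1}\mathbf r_0+\sum_{j=1}^J\|Z_je\|_a^2,\qquad
\|Z_je\|_a^2=\mathbf r_j^*\mathbf A_j^{-1}\mathbf r_j-\mathbf r_{j-1}^*\mathbf A_{j-1}^{-1}\mathbf r_{j-1},
$$

and shift the two matrices in each difference by the same amount. For $R\ge1$ and $t_j=Rh_j$, put

$$
\tau_j=\mathbf r_j^*(\mathbf A_j+t_j^{-2}\mathbf M_j)^{-1}\mathbf r_j-\mathbf r_{j-1}^*(\mathbf A_{j-1}+t_j^{-2}\mathbf M_{j-1})^{-1}\mathbf r_{j-1}.
$$

We will show that there is $c_0=c_0(d,\gamma)>0$ such that, whenever $\delta=\delta(R)\le c_0$,

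$$
\Big|\mathbf r_0^*\mathbf A_0^{-1}\mathbf r_0+\sum_{j=1}^J\tau_j-\|e\|_a^2\Big|\lesssim\delta\,\|e\|_a^2 . \tag{12}
$$

Let $\|v\|_{(j)}^2=\|v\|_a^2+t_j^{-2}\|v\|^2$ and $G_j=(I+t_j^2L)^{-1}$. Inequality (6), used on level $j-1$, gives

$$
E_k(u)\lesssim q^{k-j}\delta\,\|G_j^{-1/2}u\|_a,\qquad E_k(G_jv)\lesssim q^{k-j}\delta\,\|v\|_a\qquad(k\ge j-1) \tag{13}
$$

for $u\in\mathcal D$ and $v\in V$. Let $u_j\in V_j$ solve $a(u_j,v)+t_j^{-2}(u_j,v)=a(e,v)$ for all $v\in V_j$. By Galerkin orthogonality,

$$
\tau_j=\min_{v\in V_{j-1}}\|u_j-v\|_{(j)}^2 .
$$

Put $w=Z_ju_j$. The spectral theorem gives $\|w-G_jw\|_{(j)}^2=a(w-G_jw,w)\le\|w\|_a^2$. Choosing $v=P_{j-1}u_j+I_{j-1}G_jw$ and using (3) and (13), we obtain

$$
\|Z_ju_j\|_a\le\tau_j^{1/2}\le\|w-G_jw\|_{(j)}+\|(I-I_{j-1})G_jw\|_{(j)}\le(1+C\delta)\|Z_ju_j\|_a . \tag{14}
$$

Next we compare $Z_ju_j$ with $Z_je$. Let $y_j=t_j^{-2}L^{-1}u_j$. Then $t_j^2Ly_j=u_j=P_j(e-y_j)$, which can be rewritten as

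$$
y_j=G_jP_je+G_j(I-P_j)y_j .
$$

By (13), the second summand contributes at most $C\delta E_j(y_j)\le C\delta E_{j-1}(y_j)$ to $E_{j-1}(y_j)$. For small $c_0$ it can be absorbed, so

$$
\|Z_j(e-u_j)\|_a=\|Z_jy_j\|_a\le E_{j-1}(y_j)\le2E_{j-1}(G_je)+2\|G_j(I-P_j)e\|_a .
$$

For $k>j$, the operator $G_jZ_k$ is the $a$-adjoint of $Z_kG_j$, whose norm is at most $Cq^{k-j}\delta$ by (13). Hence

$$
\|G_j(I-P_j)e\|_a\lesssim\delta\sum_{k>j}q^{k-j}\|Z_ke\|_a .
$$

Write $G_j=\sum_{i=1}^jW_i$ with $W_1=G_1$ and $W_i=G_i-G_{i-1}$. These operators commute and satisfy $0\le W_i\le G_i$ and $\sum_iW_i\le I$. In particular $G_i^{-1}W_i^2\le W_i$, and (13) gives

$$
E_{j-1}(G_je)\lesssim\delta\sum_{i\le j}q^{j-i}a(W_ie,e)^{1/2}.
$$

Young's inequality now yields $\sum_j\|Z_j(e-u_j)\|_a^2\lesssim\delta^2\|e\|_a^2$. Together with (14), this proves (12).

The shifted matrices need not be inverted exactly. For $k\in\{j-1,j\}$ we have

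$$
R^{-2}\mathbf D_k\lesssim\mathbf A_k+t_j^{-2}\mathbf M_k\lesssim\mathbf D_k .
$$

Therefore $\nu$ steps of the diagonally preconditioned Chebyshev iteration evaluate the corresponding quadratic form with an error of at most $CR^2\exp(-c\nu/R)\,\mathbf r_k^*\mathbf D_k^{-1}\mathbf r_k$. By (1) and $\mathbf A_0\lesssim\mathbf D_0$, we have $\sum_{k\ge0}\mathbf r_k^*\mathbf D_k^{-1}\mathbf r_k\lesssim\|e\|_a^2$. Thus $\nu=O(R\log2R)$ steps produce values $\widetilde\tau_j$ with

$$
\sum_j|\widetilde\tau_j-\tau_j|\le R^{-1}\|e\|_a^2\le\delta\|e\|_a^2 .
$$

### 5.2 The term associated with the coarsest level

The procedure of [17, Section 5.4] applies without change. For a chosen $\theta>0$, it runs conjugate gradients until it has numbers $\mu$ and $\zeta$ with

$$
\mu^2\le\mathbf r_0^*\mathbf A_0^{-1}\mathbf r_0\le\mu^2+\zeta^2,\qquad
\zeta^2\le\theta\Big(\mu^2+\sum_{j=1}^J\mathbf r_j^*\mathbf D_j^{-1}\mathbf r_j\Big).
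$$

By (1), $\zeta^2\lesssim\theta\|e\|_a^2$. Combining this with Section 5.1 gives the second estimate.

**Estimate on algebraic error 2.** *If $\delta(R)\le c_0$, then*

$$
\Big|\mu^2+\zeta^2+\sum_{j=1}^J\widetilde\tau_j-\|e\|_a^2\Big|\lesssim(\delta(R)+\theta)\,\|e\|_a^2\qquad\forall e\in V_J .
$$

*The terms $\widetilde\tau_j$ have range $O(R\log2R)$ and cost $O(R\log(2R)\,\#\mathcal T_J)$ operations in total.*

## 6 Robustness with respect to the size of the coarsest-level problem

### 6.1 A fixed domain

**Theorem 2.** *Let $R\ge1$ and $s_0=-\log_2q\in(0,1]$.*

1. *Every hierarchy satisfies $\varepsilon(R)\lesssim(h_\Omega/h_0)R^{-s_0}$.*
2. *If $\mathcal T_0$ is the $k$th uniform refinement of a mesh $\mathcal T_{-k}$, and (2) holds for $j\ge-k$, then $\varepsilon(R)\lesssim\min\{2^k,R\}^{-s_0}$.*
3. *If $\Omega$ is convex, then $\varepsilon(R)\simeq R^{-1}$.*
4. *If $\Omega$ is a polygon with largest angle $\omega>\pi$, then $\varepsilon(R)\simeq R^{-\pi/\omega}$, with constants depending also on $\Omega$.*

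*Proof.* By Theorem 1, it suffices to prove the upper bounds for $\delta(R)$.

*Parts 1 and 2.* Lemma 2 implies

$$
E_j(u)+h_j\|\Delta u\|\lesssim q^{j-i}(\|u\|_a+h_i\|\Delta u\|),\qquad i\le j.
$$

The choice $i=j-\min\{k,\lfloor\log_2R\rfloor\}$ proves part 2. In part 1, take $i=j-\lfloor\log_2R\rfloor$ if $2^j\ge R$. Otherwise take $i=0$ and use $\|u\|_a\le h_\Omega\|\Delta u\|$ together with

$$
q^jh_\Omega=(h_\Omega/h_0)\,2^{j(1-s_0)}h_j\le(h_\Omega/h_0)R^{-s_0}\,Rh_j .
$$

*Part 3.* On a convex domain, $|u|_{H^2(\Omega)}\le\|\Delta u\|$ for $u\in\mathcal D$ [8, Chapter 3]. Hence $E_j(u)\lesssim h_j\|\Delta u\|$ and $\delta(R)\lesssim1/R$. The lower bound is contained in Theorem 1.

*Part 4.* Put $s=\pi/\omega$. Choose $t_0$ so that the discs of radius $3t_0$ around the reentrant corners $z$ are disjoint and meet $\Omega$ in sectors, of angles $\omega_z$. By [8, Chapter 4], every $u\in\mathcal D$ is the sum of an $H^2$-function and of multiples of the functions $r^{\pi/\omega_z}\sin(\pi\vartheta/\omega_z)$, cut off within $B(z,2t_0)$. The $H^2$-norm and the coefficients are bounded by $C\|\Delta u\|$. Nodal interpolation on a mesh of size $h$ therefore has an energy error of at most $Ch^s\|\Delta u\|$.

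Let $t=Rh_j$. If $t\ge t_0$, this gives $E_j(u)\lesssim R^{-s}t\|\Delta u\|$. If $t<t_0$, take radial cutoffs $\chi_z$ that equal one on $B(z,t)$ and vanish outside $B(z,2t)$. Friedrichs' inequality in the sector gives

$$
t\|\Delta(\chi_zu)\|\lesssim M:=\|u\|_a+t\|\Delta u\| .
$$

Dilate $\chi_zu$ and the mesh around $z$ by the factor $t_0/t$. The energy norm is unchanged and the mesh size becomes $t_0/R$. The interpolation bound above then yields $E_j(\chi_zu)\lesssim R^{-s}M$.

The remainder $u-\sum_z\chi_zu$ vanishes near the reentrant corners, so it has no singular part. Its $H^2$-norm is at most $CM/t$, and its interpolation error is at most $CM/R$. Hence $\delta(R)\lesssim R^{-s}$.

For the lower bound, let $z$ be a corner of angle $\omega$, and take $j$ so large that $t=(R+3\gamma)h_j<t_0$. Apply Lemma 1 to $u=\chi_zr^s\sin s\vartheta$, with $S$ an element of $\mathcal T_j$ at $z$. We have $\|u\|_a\lesssim t^s$. At the center $x_0$ of the disc inscribed in $S$, the interior estimate for harmonic functions gives

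$$
h_j^s\lesssim h_j^2|\nabla^2u(x_0)|\lesssim\|\nabla u-\mathbf c\|_S
$$

for every constant vector $\mathbf c$. Thus $\varepsilon(R)\gtrsim(h_j/t)^s$. ∎

The ratio $h_\Omega/h_0$ in part 1 reflects the size of the coarsest-level problem. The next two theorems show that it cannot be omitted. In both examples $h_0=1$ and $\mathcal T_0$ is the *Kuhn mesh* of the integer lattice, in which each unit cube is divided into $d!$ simplices sharing its main diagonal. Thus $\gamma$ is an absolute constant.

### 6.2 Arbitrary polygons

**Theorem 3.** *Let $d=2$ and $R\ge1$. Every hierarchy satisfies $\varepsilon(R)\lesssim(\log2R)^{-1/2}$. For each $R$ there is a square with one square hole, with the Kuhn mesh, on which $\varepsilon(R)\gtrsim(\log2R)^{-1/2}$.*

*Proof.* Let $u\in\mathcal D$, $h=h_j$, and $\|u\|_a+Rh\|\Delta u\|=1$. Write $\varrho(x)=\operatorname{dist}(x,\partial\Omega)$. On elements within distance $4\gamma h$ of $\partial\Omega$, we use (3) with $v=0$. On the other elements, $\|\nabla(u-I_ju)\|_K\lesssim h|u|_{H^2(\omega_K)}$. Interior regularity on a Whitney covering gives

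$$
\int_{\{\varrho>\gamma h\}}|\nabla^2u|^2\lesssim\|\Delta u\|^2+\int_{\{\varrho>\gamma h/2\}}\varrho^{-2}|\nabla u|^2 .
$$

Consequently,

$$
E_j(u)^2\lesssim h^2\|\Delta u\|^2+\sum_{i\ge0}4^{-i}\|\nabla u\|^2_{\{\varrho<2^i\gamma h\}} .
$$

By Lemma 4 in Appendix B, the right-hand side is at most $R^{-2}+C\sum_i4^{-i}(1+i)^2/\log2R$. Hence $\delta(R)\lesssim(\log2R)^{-1/2}$, and Theorem 1 gives the upper bound.

For the lower bound, let $\Gamma=[0,1]^2$. Let $U$ be the harmonic function outside $\Gamma$ that vanishes on $\partial\Gamma$ and equals $\log|x|+O(1)$ at infinity. Its flux through each level curve is $2\pi$, so $\int_{\{U<\alpha\}}|\nabla U|^2=2\pi\alpha$.

Let $S$ be the closure of $[-1,2]^2\setminus\Gamma$. The function $U$ is analytic and not affine. Therefore $\nabla U$ has a positive distance $c_1$ in $L^2(S)$ from the piecewise constant fields on the Kuhn mesh.

Choose $\alpha\lesssim\log2R$ such that $U<\alpha$ within distance $R+2\gamma$ of $S$, and put

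$$
u=\min\{U,(2\alpha-U)_+\}.
$$

This function has compact support. Let $\Omega=(-n,n)^2\setminus\Gamma$, with an integer $n$ so large that $u\in V$. Then $\|u\|_a^2=4\pi\alpha$, and Lemma 1 with $j=0$ gives $\varepsilon(R)\ge c_1(4\pi\alpha)^{-1/2}$. ∎

### 6.3 Arbitrary polyhedra

In three dimensions the exterior potential of a cavity has finite energy. A slowly varying function can therefore carry nearly all its energy close to many widely separated cavities, as in the homogenization theory of perforated domains [6].

**Theorem 4.** *For every $R\ge0$ there is a cube with finitely many unit cubes removed, with the Kuhn mesh, on which $\varepsilon(R)>1/2$.*

*Proof. Step 1: the capacity of a cube.* Let $\Gamma=[0,1]^3$. Let $U$ vanish on $\Gamma$, be harmonic outside $\Gamma$, and tend to one at infinity. Put $\mathrm{cap}=\int|\nabla U|^2$.

The surface at distance $t$ from $\Gamma$ has the area $6+6\pi t+4\pi t^2$. Minimizing the energy over functions of that distance, as in [15], gives

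$$
\mathrm{cap}\le\Big(\int_0^\infty\frac{dt}{6+6\pi t+4\pi t^2}\Big)^{-1}=8.929\ldots<9 .
$$

*Step 2: the discrete capacity.* Let $v$ be continuous and piecewise linear on the Kuhn mesh of $\mathbb R^3$, with $v=0$ on $\Gamma$ and $\nabla v\in L^2$. By Sobolev's inequality, $v-\alpha\in L^6$ for some constant $\alpha$, so the nodal values of $v$ tend to $\alpha$ at infinity. On the Kuhn mesh, $\int|\nabla v|^2$ equals the sum of $(v(y)-v(z))^2$ over the axis-parallel lattice edges.

We use the flow generated by Pólya's urn; cf. [10]. Start at $(1,1,1)$. From a point $y$ with $y_1+y_2+y_3=n$, increase the $i$th coordinate by one with probability $y_i/n$. By induction, the position is uniformly distributed over the $(n-1)(n-2)/2$ points with positive coordinates summing to $n$. The edge leaving $y$ in direction $i$ is thus used with probability

$$
p_{y,i}=\frac{2y_i}{n(n-1)(n-2)} .
$$

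The mean of $y_i^2$ over these points is $n(n-1)/6$, whence

$$
\sum_{y,i}p_{y,i}^2=\sum_{n\ge3}\frac1{n(n-2)}=\frac34 .
$$

The expected value of $v$ along the path starts at $0$ and tends to $\alpha$. Hence $\alpha$ is the sum of the increments of $v$ along the edges, weighted by $p_{y,i}$. By the Cauchy–Schwarz inequality, the edges of this octant carry an energy of at least $4\alpha^2/3$. The octants attached to the eight vertices of $\Gamma$ are disjoint, so

$$
\int|\nabla v|^2\ge\tfrac{32}{3}\alpha^2 .
$$

The function $v-\alpha U$ vanishes on $\Gamma$, belongs to $L^6$, and has finite energy. It is therefore a limit in energy of compactly supported functions vanishing on $\Gamma$, and so it is orthogonal to $U$. This means that $\int\nabla U\cdot\nabla v=\alpha\,\mathrm{cap}$. Consequently,

$$
\int|\nabla(U-v)|^2\ge\mathrm{cap}-2\alpha\,\mathrm{cap}+\tfrac{32}3\alpha^2\ge\mathrm{cap}\big(1-\tfrac3{32}\mathrm{cap}\big)>\tfrac5{32}\,\mathrm{cap}. \tag{15}
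$$

*Step 3: localization.* Let $S_m$ be the closure of $[-m,m+1]^3\setminus\Gamma$. Let $\sigma_m$ be the minimum of $\int_{S_m}|\nabla(U-v)|^2$ over continuous piecewise linear $v$ vanishing on $\Gamma$. The sequence $\sigma_m$ is nondecreasing.

The minimizers have energy at most $\mathrm{cap}$ on $S_m$, so a subsequence converges at every node. By Fatou's lemma, its limit $v$ has finite energy and satisfies $\int|\nabla(U-v)|^2\le\lim\sigma_m$. By (15), we can fix $m$ with $\sigma_m>\frac5{32}\mathrm{cap}$.

*Step 4: the domain.* Choose $\lambda<1$ such that $U<\lambda$ within distance $R+2\gamma$ of $S_m$. Then choose an integer $\ell>m$ such that $U>\lambda$ outside $(-\ell,\ell+1)^3$.

Assemble $n^3$ translates of the cell $[-\ell,\ell+1]^3$ into a cube, remove the translate of $\Gamma$ from each cell, and surround the result by one layer of unit cubes. Let $\Omega$ be the interior of this set.

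On each cell, let $u$ be the translate of $\min\{U,\lambda\}$. In the outer layer, let $u$ decrease from $\lambda$ to zero with slope at most one. Then $u\in V$ and

$$
\|u\|_a^2\le n^3\,\mathrm{cap}+Cn^2\ell^2 .
$$

Let $S$ be the union of the $n^3$ translates of $S_m$. Lemma 1 applies with $j=0$, and

$$
\beta^2\ge\frac{n^3\sigma_m}{n^3\,\mathrm{cap}+Cn^2\ell^2}>\frac5{32}>\Big(\frac5{13}\Big)^2
$$

for large $n$. Hence $(1+\varepsilon(R))^2>(1+\frac5{13})/(1-\frac5{13})=\frac94$. ∎

The theorem also applies to preconditioning. Let $\mathbf P_j^J$ be the prolongation matrices, and let $\mathbf B=\sum_j\mathbf P_j^J\mathbf X_j(\mathbf P_j^J)^*$ be symmetric positive definite. Suppose that $\mathbf X_0$ is arbitrary and that each $\mathbf X_j$, $j\ge1$, couples only nodes at distance at most $Rh_j$. The condition number of $\mathbf B\mathbf A_J$ is $\kappa(\eta)^2$ for $\eta^2=\mathbf r_J^*\mathbf B\mathbf r_J$. On the domain of Theorem 4, the proof of Lemma 1 shows that it exceeds $9/4$ for all sufficiently large $J$.

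## 7 Conclusions

For the Poisson problem on quasi-uniform hierarchies, the accuracy attainable by multilevel estimates of finite range is governed by the approximation modulus $\delta$. No finite range makes such an estimate exact for all numbers of levels. On each fixed hierarchy, however, the efficiency index can be brought arbitrarily close to one, uniformly in the number of levels. The estimate of Section 5 achieves this using Chebyshev iterations on the individual levels and the coarsest-level procedure of [17]. The constants multiplying $\delta$ are not explicit, so these estimates are not guaranteed bounds.

Robustness of this accuracy with respect to the size of the coarsest-level problem depends on the dimension. In the plane it holds, but a relative accuracy $\epsilon$ requires a range of $\exp(c/\epsilon^2)$ in the worst case. In three dimensions, no fixed range keeps the product of the two constants at or below $3/2$ on all polyhedra, even with an exact coarsest-level solve. By part 2 of Theorem 2, uniform accuracy is recovered if the global solve is moved $O(\log(1/\epsilon))$ levels up and the range is a power of $1/\epsilon$.

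## Appendix A. Decay of best approximation errors

The first lemma is an iterated saturation property in the spirit of Dörfler and Nochetto [7]. It requires no elliptic regularity.

**Lemma 2.** *There is $q\in[1/2,1)$, depending only on $d$ and $\gamma$, such that*

$$
E_k(u)\lesssim q^{k-j}\big(E_j(u)+h_j\|\Delta u\|\big)\qquad\forall u\in\mathcal D,\ k\ge j .
$$

*Proof.* Put $f=-\Delta u$ and $w=u-P_ju$. Let $g$ be the jump of the normal derivative of $P_ju$ on the union $\Sigma$ of the interior faces of $\mathcal T_j$, so that

$$
a(w,\varphi)=(f,\varphi)-\int_\Sigma g\varphi\qquad\forall\varphi\in V.
$$

The efficiency of the classical residual estimator [18, Section 1.4] gives

$$
h_j^{1/2}\|g\|_{L^2(\Sigma)}\lesssim E_j(u)+h_j\|f\| .
$$

Since $\Sigma$ is a union of faces of $\mathcal T_k$, inequality (3) on level $k$ yields

$$
\|w\|_a^2=a(w,w-I_kw)+a(P_kw,I_kw)\lesssim\Big(2^{-(k-j)/2}\big(E_j(u)+h_j\|f\|\big)+\|P_kw\|_a\Big)\|w\|_a .
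$$

Here $\|w\|_a=E_j(u)$ and $\|P_kw\|_a^2=E_j(u)^2-E_k(u)^2$. Fix $n=k-j$, depending only on $d$ and $\gamma$, so large that the term $2^{-n/2}E_j(u)$ can be absorbed. Then

$$
E_{j+n}(u)^2\le(1-c)E_j(u)^2+h_j^2\|f\|^2\qquad\forall j\ge0 .
$$

The claim follows by iteration, because $h_j$ decreases geometrically and $E_k(u)$ is nonincreasing in $k$. ∎

Since $\|(I+t^2L)^{1/2}u\|_a^2=\|u\|_a^2+t^2\|\Delta u\|^2$, Lemma 2 and (5) imply (6).

**Lemma 3.** *For $u\in V_J$, $0\le j\le k\le J$, and $R\ge1$,*

$$
E_k(u)\lesssim q^{k-j}\delta(R)\,\|(I+R^2h_j^2L_J)^{1/2}u\|_a .
$$

*Proof.* Put $t=Rh_j$, and define $f\in V_J$ by $(f,v)=a(u,v)$ for all $v\in V_J$. The lumped and the consistent mass matrices are spectrally equivalent. Hence the norm on the right-hand side is equivalent to $M=\|u\|_a+t\|f\|$.

Let $a_t=a+t^{-2}(\cdot,\cdot)$, with the norm $\|\cdot\|_t$. Define $w\in V$ by

$$
a_t(w,v)=(f,v)-a(u,v)\qquad\forall v\in V,
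$$

and put $U=u+w$. The right-hand side vanishes on $V_J$. Testing with $w-I_Jw$ and using (3) gives $\|w\|_t\lesssim M$. Moreover, $-\Delta U=f-t^{-2}w$. Thus $U\in\mathcal D$ and $\|U\|_a+t\|\Delta U\|\lesssim M$.

The function $u$ is the $a_t$-orthogonal projection of $U$ onto $V_J$. Since $h_k\le t$, (3) gives

$$
\|w\|_t\le\|U-I_kU\|_t\lesssim E_k(U).
$$

Therefore $E_k(u)\le E_k(U)+\|w\|_a\lesssim E_k(U)$, and (6) applied to $U$ completes the proof. ∎

## Appendix B. Energy near the boundary of a polygon

**Lemma 4.** *Let $d=2$, $h=h_j$, and $R\ge1$. Let $u\in\mathcal D$ satisfy $\|u\|_a+Rh\|\Delta u\|\le1$. Then, for all $\rho\ge\gamma h$,*

$$
\int_{\{\operatorname{dist}(x,\partial\Omega)<\rho\}}|\nabla u|^2\lesssim\frac{\log^2(2\rho/h)}{\log2R}.
$$

*Proof.* The left-hand side is at most one, so we may assume that $R$ is large and $\rho\le\sqrt R\,h$. Put $t=Rh$ and $f=-\Delta u$, and extend $u$ and $f$ by zero. The extended $u$ is continuous, by the decomposition recalled in the proof of Theorem 2.

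For $0\le\varphi\in C_c^\infty(\mathbb R^2)$, test the equation with $\varphi\,u\,(u^2+\epsilon^2)^{-1/2}\in V$ and let $\epsilon\to0$. This gives Kato's inequality $\int\nabla|u|\cdot\nabla\varphi\le\int|f|\varphi$. Thus

$$
\nu=\Delta|u|+|f|
$$

is a nonnegative measure with compact support. Let $K_0$ be the modified Bessel function. By Plancherel's theorem,

$$
\iint K_0\Big(\frac{|x-y|}t\Big)\,d\nu(x)\,d\nu(y)\simeq\int\frac{|\widehat\nu(\xi)|^2}{t^{-2}+|\xi|^2}\,d\xi\lesssim\|u\|_a^2+t^2\|f\|^2\le1 .
$$

The function $K_0$ is positive, and $K_0(s)\gtrsim\log(1/s)$ for small $s$. Since $\rho/t\le R^{-1/2}$,

$$
(\nu\otimes\nu)\{|x-y|\le16\rho\}\lesssim1/\log2R . \tag{16}
$$

Fix $x_0\in\partial\Omega$ and write $B_k=B(x_0,k\rho)$. The point $x_0$ lies on a boundary edge $F\subset\overline{B_1}$ of $\mathcal T_j$, whose length is at least $h/\gamma$. Let $\mathcal G$ be the Green operator of $B_8$, and let $g\ge0$ be the harmonic function in $B_8$ with the boundary values $|u|$. The Riesz decomposition reads

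$$
|u|=g+\mathcal G|f|-\mathcal G\nu\quad\text{in }B_8 .
$$

On $F$ we have $u=0$, and hence $g\le\mathcal G\nu$. The kernel of $\mathcal G$ is at most $(2\pi)^{-1}\log(16\rho/|x-y|)$. Averaging over $F$ and using Harnack's inequality, we get

$$
\sup_{B_4}g\lesssim\min_Fg\lesssim\log(2\rho/h)\,\nu(B_8).
$$

Also, $\sup\mathcal G|f|\lesssim\rho\|f\|_{B_8}$ and $|u|\le g+\mathcal G|f|$. Caccioppoli's inequality now gives

$$
\|\nabla u\|_{B_2}\lesssim\sup_{B_4}|u|+\rho\|f\|_{B_4}\lesssim\log(2\rho/h)\,\nu(B_8)+\rho\|f\|_{B_8}.
$$

Square this and sum over a maximal $\rho$-separated set of points $x_0\in\partial\Omega$. The discs $B_2$ cover the boundary layer, and the discs $B_8$ have bounded overlap. By (16), $\sum\nu(B_8)^2\lesssim1/\log2R$. Finally, $\rho^2\|f\|^2\le1/R$. ∎

## References

1. R. Bauerschmidt, A simple method for finite range decomposition of quadratic forms and Gaussian fields. *Probab. Theory Related Fields* 157 (2013).
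2. R. Becker, C. Johnson, R. Rannacher, Adaptive error control for multigrid finite element methods. *Computing* 55 (1995).
3. J. H. Bramble, J. E. Pasciak, New convergence estimates for multigrid algorithms. *Math. Comp.* 49 (1987).
4. J. H. Bramble, J. E. Pasciak, J. Xu, Parallel multilevel preconditioners. *Math. Comp.* 55 (1990).
5. A. Brandt, A. A. Lubrecht, Multilevel matrix multiplication and fast solution of integral equations. *J. Comput. Phys.* 90 (1990).
6. D. Cioranescu, F. Murat, A strange term coming from nowhere. In *Topics in the Mathematical Modelling of Composite Materials*, Birkhäuser (1997).
7. W. Dörfler, R. H. Nochetto, Small data oscillation implies the saturation assumption. *Numer. Math.* 91 (2002).
8. P. Grisvard, *Elliptic Problems in Nonsmooth Domains*. Pitman (1985).
9. H. Harbrecht, R. Schneider, A note on multilevel based error estimation. *Comput. Methods Appl. Math.* 16 (2016).
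10. D. A. Levin, Y. Peres, Pólya's theorem on random walks via Pólya's urn. *Amer. Math. Monthly* 117 (2010).
11. Y. Li, Locally computable error estimators for conforming approximations of interface problems cannot be robust. arXiv:2609.27817 (2026).
12. A. Miraçi, J. Papež, M. Vohralík, A-posteriori-steered $p$-robust multigrid with optimal step-sizes and adaptive number of smoothing steps. *SIAM J. Sci. Comput.* 43 (2021).
13. P. Oswald, *Multilevel Finite Element Approximation*. Teubner (1994).
14. J. Papež, U. Rüde, M. Vohralík, B. Wohlmuth, Sharp algebraic and total a posteriori error bounds for $h$ and $p$ finite elements via a multilevel approach. *Comput. Methods Appl. Mech. Engrg.* 371 (2020).
15. G. Pólya, G. Szegő, *Isoperimetric Inequalities in Mathematical Physics*. Princeton University Press (1951).
16. U. Rüde, *Mathematical and Computational Techniques for Multilevel Adaptive Methods*. SIAM (1993).
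17. P. Vacek, J. Papež, Z. Strakoš, A posteriori error estimates based on multilevel decompositions with large problems on the coarsest level. arXiv:2405.06532 (2024).
18. R. Verfürth, *A Posteriori Error Estimation Techniques for Finite Element Methods*. Oxford University Press (2013).
19. L. B. Wahlbin, Local behavior in finite element methods. In *Handbook of Numerical Analysis II*, North-Holland (1991).
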